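# POLYNOMIAL-TIME BANDIT CONVEX OPTIMIZATION WITH BLOCKING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study polynomial-time learning in stochastic bandit convex optimization on the Euclidean unit ball, when each action blocks its ε-neighborhood for $p-1$ rounds. Li et al. (2026) obtain regret $\widetilde O_d(\mathrm{poly}(p)T^{(d+1)/(d+2)})$ against the best feasible cycle by using a packing oracle. We show that the oracle cannot be removed, even in the plane. For every fixed $d\ge2$ and $c>0$, no polynomial-time policy has regret $\mathrm{poly}(p)T^{1-c}$ unless NP = RP. Under the randomized exponential time hypothesis, every such policy has worst-case regret at least $T/(\log T)^{O(1)}$ for infinitely many $T$. This is tight up to the power of the logarithm when $p\varepsilon\le1/8$ and $p\le\sqrt T$. The proof shows that packing equal disks in a convex polygon is strongly NP-hard, with an inverse-polynomial gap.

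We then require the comparator to use a larger radius $\alpha\varepsilon$. For $\alpha\ge27$, given a set of parking points for transitions, we obtain regret $\mathrm{poly}(d,p,\log T)\,e^{O(d/\alpha^2)}\sqrt T$ without a packing oracle. A lower bound under Gaussian noise matches the order of the exponent. Within this range of $\alpha$, the threshold for learning with polynomial resources is $\alpha\asymp\sqrt{d/\log(dp)}$.

## 1 INTRODUCTION

In stochastic bandit convex optimization (BCO), noisy evaluations are used to minimize an unknown convex loss. Li et al. (2026) add a recovery rule suited to tasks such as probing a surface: each action makes its neighborhood unavailable for $p-1$ rounds. Their benchmark is the best cycle of $p$ mutually separated points. Their general-period policy calls an oracle that optimizes over all such packings, and they show that the benchmark is NP-hard when the dimension is part of the input. This leaves two questions. Can the benchmark be learned efficiently in low dimension? If it cannot, how far must it be relaxed?

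We answer the first question negatively in every fixed dimension $d\ge2$, assuming NP ≠ RP. In the plane, unrestricted computation gives regret $\widetilde O(\mathrm{poly}(p)T^{3/4})$, whereas polynomial time cannot improve on linear regret by any power of $T$.

The main difficulty is geometric. A convex region has no corridors or pockets in which to build gadgets. Moreover, hardness that uses exponentially many points or exponentially fine precision says nothing about a learner running in time polynomial in $p$ and $T$. We encode the instance in the way a slightly compressed hexagonal packing buckles.

For the second question, we let the learner keep radius ε while the comparator uses $\alpha\varepsilon$. In fixed dimension, $\alpha=27$ restores both polynomial time and $\widetilde O(\sqrt T)$ regret, given parking points for transitions. In growing dimension the cost is exponential in $d/\alpha^2$, even with unlimited computation. We do not settle the range $1<\alpha<27$.

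**Related work.** Basu et al. (2019) introduce finite-arm blocking and use an approximate comparator to avoid a hard scheduling problem. That hardness comes from unequal delays. Here the delay is common to all actions. The model, the anchor idea and the use of parking points are due to Li et al. (2026).

Packing unit squares is NP-hard in polygons with holes (Fowler et al., 1981) and in orthogonally convex polygons (Abrahamsen & Stade, 2024). Packing unequal disks in a square is also NP-hard (Demaine et al., 2010). We know of no earlier strong NP-hardness result for equal disks in convex polygons.

Our stability lemma quantifies the equality case of the inequality of Oler (1961), using triangle removal in the manner of Folkman & Graham (1969). The buckled states resemble Molnár's alternating packings of strips (see Füredi, 1991). The force-balance argument comes from second-order rigidity (Connelly & Whiteley, 1996).

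The factor $\sqrt{d/\log d}$ governs approximation of the diameter of a convex body in the oracle model (Brieden et al., 2001). This is an offline counterpart of our case $p=2$, and our statistical lower bound adapts the hidden-spike construction from that literature. Our upper bound combines random projection with the standard greedy argument for dispersion.

## 2 PRELIMINARIES

Let $\mathcal X=B_2^d$ with $d\ge2$, and let $\mathcal F$ be the convex, 1-Lipschitz functions $f:\mathcal X\to[0,1]$. Write $f^\star=\min f$. At round $t$ the learner plays $x_t$ and observes $f(x_t)$ plus independent, centered, 1-sub-Gaussian noise.

Fix $p\ge2$. An *$r$-packing* is a $p$-tuple in $\mathcal X$ with pairwise distances at least $r$. A policy is *admissible* if actions fewer than $p$ rounds apart are at distance at least ε. Let $F_f(P)$ be the average loss of a tuple $P$, and let $v_r$ be its minimum over $r$-packings. When an $\alpha\varepsilon$-packing exists, define
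$$R_T^{\alpha}(\pi,f):=\mathbb E\sum_{t=1}^Tf(x_t)-Tv_{\alpha\varepsilon}.$$
The regret of Li et al. is $R_T^1$.

A *parking set* consists of $2p$ points of $\mathcal X$ at pairwise distances at least $2\varepsilon$. By volume, one exists under the inball condition $\varepsilon\le1/[2(2p)^{1/d}]$ of Li et al. If $p\varepsilon\le1/8$, equally spaced points on a diameter suffice.

**Lemma 2.1** (Transfers). *Given a parking set, $p-1$ additional actions connect any admissible history to any prescribed point or ε-packing.*

*Proof.* Each point blocks at most one parking point. The last $p-1$ actions and the at most $p$ targets therefore leave a parking point free. Play it, and repeat this step $p-1$ times in total. □

We use the following BCO primitive. For a compact convex $C\subseteq\mathcal X$ and $n\le T$, it queries $q_1,\dots,q_n\in C$ so that, with probability $1-O(T^{-2})$,
$$\sum_{s\le n}\big(f(q_s)-\min_Cf\big)\le\mathcal A\sqrt n,\qquad 1\le\mathcal A\le(d\log eT)^{O(1)}. \tag{1}$$
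See Agarwal et al. (2013) and Li et al. (2026, Lemma F.1). Fokkema et al. (2024) give a polynomial-time routine. We enlarge $\mathcal A$ so that $\mathcal A\sqrt n$ also bounds the absolute sum of the noise terms on this event.

## 3 EXACT BENCHMARK: COMPUTATIONAL LOWER BOUND

### 3.1 Equal disks in a convex polygon

Call a set *separated* if its pairwise distances are at least one.

**Theorem 3.1** (Packing gap). *Given a rational convex polygon $K$ and positive integers $p$ and $1/\eta$, with all numerators and denominators in unary, it is NP-hard to distinguish these cases:*

- *(Yes) $K$ contains $p$ separated points.*
- *(No) The η-neighborhood of $K$ does not contain $p$ separated points.*

In particular, packing unit-diameter disks in a convex polygon is strongly NP-hard. To see this, use as container a rational convex polygon between the $\tfrac12$- and $(\tfrac12+\eta)$-neighborhoods of $K$.

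The construction starts from a long hexagon filled by the triangular lattice. We increase its height by a small amount $h$ and shorten its rows by amounts proportional to $h^2$. Every packing stays close to the lattice, so the rows must buckle. An efficient buckled state has a sequence of lattice triangles resting on the floor, with the other points lifted.

The end walls force the same number of triangles of each size. Slight bends in the floor and ceiling restrict where triangles may start, and make the shortening due to a triangle depend on its position. Balancing these contributions encodes 3-Partition. Appendices A–C give the proof.

### 3.2 Regret of efficient policies

For fixed $d$, an *efficient policy* is an admissible randomized algorithm with rational actions. Its running time is polynomial in $p$, $T$ and the bit length of ε. The randomized exponential time hypothesis (rETH) excludes bounded-error algorithms for 3-SAT on ν variables that run in time $2^{o(\nu)}$.

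**Theorem 3.2** (Computational–statistical gap). *Fix $d\ge2$ and consider instances with $p\varepsilon\le1/8$.*

1. *Unless NP = RP, no efficient policy guarantees $R_T^1\le\mathrm{poly}(p,1/\varepsilon)\,T^{1-c}$ for any fixed $c>0$.*
2. *Under rETH there is a constant $C$ such that every efficient policy has, for infinitely many $T$, an instance with $p\le(\log T)^C$ and $R_T^1\ge T/(\log T)^C$.*
3. *Some efficient policy guarantees $R_T^1=O_d\big(T/(\log eT)^{1/3}+p(\log eT)^{O_d(1)}\big)$.*

*The lower bounds hold with noiseless observations, even if the loss is given to the policy.*

Appendix D proves the theorem. The condition $p\varepsilon\le1/8$ implies both transition conditions of Li et al., so the hardness occurs where moving between packings is easy.

## 4 RELAXED BENCHMARK: UPPER BOUND

### 4.1 Feasible queries and cell scores

The policy maintains a $2\varepsilon$-packing $P$. Any point $q$ blocks at most one member of $P$. To query $q$, play $P$ once. Then play it again with $q$ replacing the blocked member, or any member if none is blocked. These $2p$ rounds are admissible and have total loss at most
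$$2pF_f(P)+f(q)-f^\star. \tag{2}$$
A *run of accuracy ρ* on a convex set makes $\lceil\mathcal A^2/\rho^2\rceil$ BCO queries. It returns their average and the average observation.

Put
$$k:=\min\big\{d,\ \lceil\max\{108^2d/\alpha^2,\ 2\log_2p\}\rceil\big\}.$$
Let $\Pi:\mathbb R^d\to\mathbb R^k$ be a uniformly random orthogonal projection. Each $c\in(\varepsilon/\sqrt k)\mathbb Z^k$ with $\|c\|\le1+\varepsilon/2$ is the *center* of a convex *cell* $\{x\in\mathcal X:\|\Pi x-c\|\le\varepsilon\}$. Every cell contains a ball of radius $\varepsilon/4$. Cells are *adjacent* if their centers differ by at most one lattice step in each coordinate.

Suppose a run of accuracy δ on $\mathcal X$ has returned $(z,\bar Y_0)$. To *evaluate* a cell, make runs on it with $\rho=1,\frac12,\dots,\delta$. Stop early if the average observation satisfies $\bar Y-\bar Y_0\ge12\rho$. Record the last returned point $x_c$ and the score $U_c:=\bar Y-\bar Y_0+5\rho$.

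### 4.2 Project-and-search learning

**Algorithm 1** Project-and-search policy

Initialize $P$ with $p$ parking points. Set $J=\lceil2\log_2eT\rceil$ and $\Gamma=C_0p^257^kJ\mathcal A^2$, where $C_0$ is a large absolute constant. For $\delta=1,\frac12,\frac14,\dots$, run the following phase, stopping at round $T$.

1. Make a run of accuracy δ on $\mathcal X$, obtaining $(z,\bar Y_0)$.
2. For each of $J$ fresh projections Π:
   - Evaluate the cell whose center is nearest to $\Pi z$.
   - Up to $p19^k$ times, *expand* the unexpanded evaluated cell of least score by evaluating its unevaluated neighbors.
   - Scan the expanded cells by increasing score. Accept a cell if its center is at least $4\varepsilon$ from all accepted centers. If $p$ cells are accepted, stop scanning; their points $x_c$ form a candidate.
3. If there is a candidate, transfer to one of least total score and call it $P$.
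4. Play complete cycles of $P$ until the phase has lasted at least $\Gamma/\delta^2$ rounds.

**Theorem 4.1** (Relaxed upper bound). *Let $\alpha\ge27$. Suppose an $\alpha\varepsilon$-packing exists and a parking set is given. Algorithm 1 is admissible and, for an absolute constant $C$,*
$$R_T^\alpha\le(dp\log eT)^C\,e^{Cd/\alpha^2}\sqrt T.$$
*Apart from its calls to the BCO primitive, it uses at most $(dpT)^Ce^{Cd/\alpha^2}$ real arithmetic operations.*

## 5 RELAXED BENCHMARK: STATISTICAL LOWER BOUND

The exponential factor is necessary. A small ball with a few hidden spikes can contain a widely separated packing, and the distance to this body reveals the spikes only from a small set of directions.

**Theorem 5.1** (Relaxed lower bound). *Let $1\le\alpha\le1/\varepsilon$, $T\ge2$, and $q:=pe^{-d/(32\alpha^2)}\le1/100$. Under standard Gaussian noise,*
$$\inf_\pi\sup_{f\in\mathcal F}R_T^\alpha(\pi,f)\ge\frac1{80}\min\Big\{\varepsilon T,\ \frac{e^{d/(64\alpha^2)}}{\alpha\sqrt p}\sqrt T\Big\}.$$

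Appendix E proves Theorems 4.1 and 5.1.

**Corollary 5.2** (Threshold for polynomial resources). *Let $\alpha=\alpha(d,p)\ge27$, in the setting of Theorem 4.1.*

- *If $d/\alpha^2=O(\log(dp))$, then regret $\mathrm{poly}(d,p,\log T)\sqrt T$ is achievable with polynomially many arithmetic operations and BCO calls.*
- *If $d/(\alpha^2\log(dp))$ is unbounded, then no policy guarantees regret $\mathrm{poly}(d,p)T^{1-c}$ for a fixed $c>0$.*

*Proof.* The first claim is Theorem 4.1. For the second, take $\varepsilon=1/(8p\alpha)$ and $T=\lfloor1/q\rfloor$ along a sequence on which the ratio diverges. Then $T$ is superpolynomial in $dp$, and eventually $\alpha\le\sqrt d$. Theorem 5.1 gives regret at least $T/(640p\sqrt d)$. □

## A BALANCED SUBDIVISIONS

We use 3-Partition in the following form (Garey & Johnson, 1979). The input consists of unary integers $a_0,\dots,a_{3m-1}\in[0,\bar a]$ with sum $m\bar a$. A yes-instance splits into $m$ triples of sum $\bar a$. A no-instance does not split into $m$ sets of sum $\bar a$, of any sizes. Appending copies of $(\bar a,0,0)$ preserves both cases, so assume that $m\ge3$ is odd.

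Put $n=2m$ and $B=n+3$. The *lengths* are $2,\dots,n+1$, and their sum is $mB$. A length is *short* if it is at most $m+1$. The map $\ell\mapsto B-\ell$ pairs the short lengths with the others.

A *profile* consists of a positive integer $M$, with $Q:=MmB$, and a concave, nondecreasing, piecewise affine function $\tau:\mathbb R\to\mathbb R$ with these properties:

- τ has constant slope $s$ on $(-\infty,0]$ and vanishes on $[Q,\infty)$.
- Its breakpoints are integers, and its slope drops by at least one at each breakpoint in $(0,Q)$.

A *subdivision* cuts $[0,Q]$ into exactly $M$ intervals of each length. It is *compatible* if τ is affine on every interval. Its *loads* are
$$\Phi_\ell:=4\sum_{[u,v]:\,v-u=\ell}\tau\Big(\frac{u+v-1}2\Big)+s\,\mathbf 1\{\ell\text{ short}\}.$$

**Lemma A.1** (Hardness of balancing). *From a 3-Partition instance one can compute, in polynomial time, a rational profile with polynomially bounded $M$ and $s$ such that:*

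1. *For a yes-instance, some compatible subdivision has equal loads.*
2. *For a no-instance, every compatible subdivision has two loads that differ by at least one.*

*Proof.* **Bins.** Lay out consecutive intervals, called bins, starting from 0.

First place one *tuning block* for each length ℓ. Its first half has one run of $n$ equal bins for each length, beginning with the run of length-ℓ bins. Its second half is the mirror image of the first.

Then place $(3m)^3$ periods. Each consists of a *double bin* of length $B$, followed by one bin of each length. Number the double bins from zero, and call all other bins *single*. The total length is $Q=MmB$, where $M=2n^2+(3m)^3+(3m)^3/m$.

Every interior bin endpoint will be a breakpoint. A compatible subdivision then needs at least one interval per single bin and at least two per double bin. These minima sum to $nM$, so they are attained. Hence single bins are uncut, and each double bin is cut into a pair $\ell,B-\ell$.

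**Base function.** Let $A=m\bar a+1$. Define $\tau_0$ to be affine on each bin, with value $-2A(Q-x)^2$ at each bin endpoint $x$. Then raise both endpoints of double bin $g$ by $a_g$, for $g<3m$. All slopes are positive, and all slope drops are at least $8A-\bar a\ge1$.

Define the *ideal load* of ℓ as the sum of three terms:

- the contribution to $\Phi_\ell$ of the single bins;
- the term $s\mathbf 1\{\ell\text{ short}\}$;
- $1/m$ times the contribution that the double bins would make if all were cut into ℓ and $B-\ell$, with the short piece first.

**Tuning.** We now make the ideal loads equal. In tuning block ℓ, let $x'_\ell$ be the end of the first run and $x''_\ell$ the start of the last run. Put
$$\phi_\ell(x)=-(x'_\ell-x)_+-(x''_\ell-x)_+.$$
This function is concave and nondecreasing. It is affine on earlier blocks and vanishes after its own block. On its own block it equals an affine function minus $(x'_\ell-x)_++(x-x''_\ell)_+$.

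By mirror symmetry, an affine function on a tuning block contributes equally to all loads. Thus adding $\phi_\ell$ changes all ideal loads by a common constant, and changes that of ℓ by a further $-4n^2\ell$.

Let $c_\ell$ be the ideal load for $\tau_0$ without its $s$-term. Let $c_*=\max_\ell|c_\ell|$, and let $s_0$ be the initial slope of $\tau_0$. On $[0,Q]$ set
$$s=2(s_0+c_*),\qquad\lambda_\ell=\frac{c_\ell+c_*+s\mathbf 1\{\ell\text{ short}\}}{4n^2\ell},\qquad\tau=\tau_0+\sum_\ell\lambda_\ell\phi_\ell.$$
Since $0\le\lambda_\ell\le s/(4n^2)$, the initial slope of τ is at most $s_0+s/(2n)\le s$. So τ extends to a profile, and its ideal loads are equal.

**Yes-instances.** Following Prouhet's digit-sum construction, put double bin $x$ in group $g$ if its three base-$3m$ digits sum to $g$ modulo $3m$. Within each group, any two digits are jointly uniform. Every quadratic polynomial in $x$ therefore has the same sum over all groups.

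Assign each triple of the solution to a different short length ℓ. Cut the bins of its three groups into ℓ followed by $B-\ell$. Apart from the numbers $a_g$, the contribution of bin $x$ to either load is quadratic in $x$. Bin $g<3m$ belongs to group $g$, and every triple sums to $\bar a$. Hence every load equals its ideal value.

**No-instances.** For double bin $x=[u,v]$, put $\mu_x=\tau((u+v-1)/2)$. With $a_x=0$ for $x\ge3m$,
$$\mu_x=-A\big[(Q-u)^2+(Q-v)^2+2Q-u-v\big]+a_x.$$
For short ℓ, let $D_\ell$ be the set of double bins cut into ℓ and $B-\ell$. Write $\Phi^{\rm id}$ for the common ideal load. Because τ is affine on each bin,
$$\frac{\ell\,\Phi_\ell+(B-\ell)\Phi_{B-\ell}}B-\Phi^{\rm id}=4\Big(\sum_{x\in D_\ell}\mu_x-\frac1m\sum_x\mu_x\Big).$$
If all loads differ by less than one, the integers $\sum_{D_\ell}\mu_x$ are equal. The sums $\sum_{D_\ell}a_x\in[0,A)$ are then congruent modulo $A$, so they all equal $\bar a$. This is impossible for a no-instance. □

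## B LATTICE GEOMETRY

Fix a profile. Put $e_1=(1,0)$, $e_2=(-\frac12,\frac{\sqrt3}2)$ and $e_3=e_1+e_2$. Identify the *site* $(i,j)\in\mathbb Z^2$ with the point $ie_1+je_2$, and call $j$ its *row*. Let
$$\Lambda=\{(i,j):0\le j\le n,\ \ -m-1\le i\le Q+n+1,\ \ -n-1\le i-j\le Q+m+1\}.$$
Write $N=|\Lambda|$, and let $H$ be the hexagon $\operatorname{conv}\Lambda$. Lattice edges in direction $e_1$ are *horizontal*. Those in directions $e_2,e_3$ are *upward*. The symbol Δ denotes a difference along an edge.

The *left rhombus* $R^-$ consists of the sites
$$\sigma_{ab}=(-m-1+a,\ m+a-b),\qquad0\le a,b\le m.$$
The sites $\sigma_{a0}$ and $\sigma_{0b}$ form the two left sides of $H$. The reflection $(i,j)\mapsto(Q+j-i,j)$ preserves Λ. It maps $\sigma_{ab}$ to a site $\sigma'_{ab}$ of the *right rhombus* $R^+$.

### B.1 Stability

**Lemma B.1** (Packings stay near the lattice). *There is an absolute constant $C$ with the following property. If $\delta\le N^{-C}$, any $N$ separated points within distance δ of $H$ can be matched bijectively to Λ, with displacements at most $N^C\delta^{1/4}$.*

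*Proof.* Take a Delaunay triangulation of the points, together with the closed walk around its boundary. Euler's formula gives $2N-2=\#\text{triangles}+\#\text{steps}$. With $l_e$ denoting edge length, define
$$\mathcal D:=\tfrac2{\sqrt3}\,\text{area}+\tfrac12\,\text{walk length}+1-N=\sum_{\triangle}\Big(\tfrac2{\sqrt3}|\triangle|-\tfrac12\Big)+\sum_{\rm walk}\frac{l_e-1}2.$$
By Pick's formula, the first expression vanishes for $H$. Area and perimeter are monotone on convex sets, so $\mathcal D\le O(N\delta)$.

Suppose a walk edge is opposite an obtuse angle ϑ in a triangle. Delete that edge and triangle, and reroute the walk along the other two sides. This preserves connectivity and Euler's identity. If the walk grows by $2t$, the triangle had area
$$(\text{semiperimeter})\cdot t\cdot\tan(\vartheta/2)\ge\tfrac32t.$$
So $\mathcal D$ decreases by at least $(\sqrt3-1)t$. Repeat until no such edge remains.

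For a remaining edge $e$, let $\kappa_e$ be the sum of the cotangents of its opposite angles in remaining triangles. The Delaunay property and the stopping rule give $\kappa_e\ge0$. A triangle has area $\frac14\sum l_e^2\cot\vartheta_e$, where $\vartheta_e$ is the angle opposite $e$. Hence the final value of $\mathcal D$ is
$$\frac1{2\sqrt3}\Big[\sum_\triangle\Big(\sum_{e\in\triangle}\cot\vartheta_e-\sqrt3\Big)+\sum_e(l_e^2-1)\kappa_e\Big]+\sum_{\rm walk}\frac{l_e-1}2.$$
The cotangents $c_1,c_2,c_3$ of a triangle have positive sum and satisfy $(\sum c_i)^2=3+\frac12\sum_{i<j}(c_i-c_j)^2$. Every term above is therefore nonnegative, and so is $O(N\delta)$. This has three consequences.

- All remaining cotangents exceed $\frac12$, so all remaining edges have length $1+O(N\delta)$.
- The final walk has length at most $\operatorname{per}(H)+O(N\delta)$.
- The initial $\mathcal D$ was nonnegative, so the convex hull has area at least $|H|-O(\delta)$.

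By the last fact, the hull vertex that is extreme along the outward bisector at a corner of $H$ lies within $O(\sqrt{N\delta})$ of that corner. These six vertices cut the walk into six arcs. Project each arc onto the direction of the corresponding side of $H$. The projections sum to at least $\operatorname{per}(H)-O(\sqrt{N\delta})$. Comparison with the walk length shows that every step is within $O((N\delta)^{1/4})$ of a unit lattice vector.

Every remaining triangle is joined to a walk edge by a chain of at most $2N$ triangles sharing edges. Each triangle adds $O(N\delta)$ to the error in direction. Thus all edges are within $N^{O(1)}\delta^{1/4}$ of unit lattice vectors.

The graph is connected and has a vertex near a corner of $H$, so all points are within $N^{O(1)}\delta^{1/4}$ of lattice points. These lattice points are distinct by separation. They belong to Λ because all other lattice points are at distance at least $\sqrt3/2$ from $H$. □

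### B.2 Buckling patterns

For $X\in\mathbb R^{\{0,\dots,n\}}$ and $0\le a,b\le m$, define
$$W(X)=X_0+\sum_{j=0}^nX_j,\qquad\Theta_{ab}(X)=X_{m+a}+X_{m-b}+X_{m+a-b}.$$

**Lemma B.2** (End inequalities). *Let $\theta\ge0$. If $\Theta_{ab}(X)\ge-\theta$ for all $a,b$, then $W(X)\ge-m^{O(1)}\theta$. If also $W(X)\le0$, then $\|X\|_\infty\le m^{O(1)}\theta$.*

*Proof.* With $\Sigma=\sum_jX_j$, counting occurrences gives
$$\sum_{a+b\in\{m,m+1\}}\Theta_{ab}=3\Sigma,\qquad\sum_{a=1}^m\Theta_{am}=\Sigma+(m-1)X_0.$$
So $W$ is the combination of these two sums with positive weights $\frac{m-2}{3(m-1)}$ and $\frac1{m-1}$. This proves the first claim.

Now suppose $W(X)\le0$, and call a quantity small if its absolute value is at most $m^{O(1)}\theta$. Every $\Theta_{ab}$ in the two sums is small. Hence so are Σ and $X_0$. The identity $\Theta_{a,m-a}-\Theta_{am}=X_{2a}-X_0$ shows that the even coordinates are small. Since $m$ is odd, $\Theta_{am}=X_{m+a}+X_a+X_0$ then handles the odd coordinates. □

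For $y:\Lambda\to\mathbb R$, let $g_j(y)$ be the sum of $(\Delta y)^2$ over the horizontal edges of row $j$. A *pattern* is a map $\chi:\Lambda\to\{0,1\}$ that vanishes on both rhombi and is nondecreasing along upward edges. Put
$$G^*_j=2+2M(n-j).$$

**Lemma B.3** (Extremal patterns). *Every pattern satisfies $W(g(\chi))\le W(G^*)$. The patterns with $g(\chi)=G^*$ correspond exactly to subdivisions, by the rule that $\chi(i,j)=1$ if and only if $u\le i\le u+j$ for some interval endpoint $u$.*

*Proof.* Monotonicity confines the ones to $0\le i\le Q+j$. Suppose row $j$ has $N_j$ ones in $k_j$ maximal runs, so that $g_j(\chi)=2k_j$. A run of $r$ ones forces $r+1$ ones in the next row, and the sets forced by different runs are disjoint. Therefore
$$N_0\ge k_0,\qquad N_{j+1}\ge N_j+k_j,\qquad N_n+k_n\le Q+n+2.$$
Adding these gives $W(g(\chi))\le2(Q+n+2)=W(G^*)$.

Equality requires that the ones of row 0 are isolated, generate all other ones, and include 0 and $Q$. They then cut $[0,Q]$ into intervals, and $k_j-1$ counts the intervals of length at least $j+2$. Thus $g(\chi)=G^*$ holds exactly when each length occurs $M$ times and no longer interval occurs. □

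For $\gamma>0$, define the *ceiling* and *floor* of a site by
$$\overline y(i,j)=1+\gamma\tau(i),\qquad\underline y(i,j)=-\gamma\,\tau(\max\{i-j-1,\,-m-2\}).$$
Both are nondecreasing along upward edges. The floor equals $y_L:=-\gamma\tau(-m-2)$ on $R^-$ and zero on $R^+$.

For the pattern χ of a subdivision, let $y^\chi$ equal $\overline y$ on the ones and $\underline y$ on the zeros. In row $j$, an interval $[u,v]$ produces zeros at $u+j<i<v$. Summing over the edges on which χ changes shows that $g_j(y^\chi)=G^*_j+2\gamma L_j$ up to a term in $\gamma^2$, where
$$L_j=\tau(0)+\tau(-2-\min\{j,m\})+\sum_{[u,v]:\,v-u\ge j+2}\big[\tau(u+j)+\tau(u)+\tau(v-2-j)+\tau(v)\big]. \tag{3}$$
The first two terms come from the left end of the row. The right end contributes zero to $L_j$.

**Lemma B.4** (Target correction). *There is a vector $L^*$, affine in $j$ and computable from the profile, such that:*

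1. *Compatible subdivisions satisfy $W(L)=W(L^*)$. All others satisfy $W(L)\le W(L^*)-1$.*
2. *Compatible subdivisions satisfy $L_j-L_{j+1}=\Phi_{j+2}$. If their loads are equal, then $L=L^*$.*

*Proof.* An interval $[u,v]$ contributes to $W(L)$ the amount
$$2\sum_{i=u}^{v-1}\tau(i)+\tau(u)-\tau(v)+(v-u)\big(\tau(u)+\tau(v)\big)+\big[\tau(v-2)-2\tau(v-1)+\tau(v)\big].$$
The first three terms sum to a constant that does not depend on the subdivision. By concavity, the last two are together at most $2\int_u^v\tau$, with equality if τ is affine on $[u,v]$. An interior breakpoint $x$ lowers them by at least $(x-u)(v-x)\ge1$.

Hence there is an explicit constant $W_0$ such that $W(L)=W_0$ for compatible subdivisions and $W(L)\le W_0-1$ otherwise. Let $L^*$ be the unique affine vector with $L_n^*=\tau(0)+\tau(-m-2)$ and $W(L^*)=W_0$.

For a compatible subdivision, the bracket in (3) equals $4\tau((u+v-1)/2)$. This gives the formula for $L_j-L_{j+1}$. Equal loads make $L$ affine, and uniqueness then gives $L=L^*$. □

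## C PROOF OF THEOREM 3.1

Take the profile of Lemma A.1 and put $Z=N+\lceil s\rceil$. For a large absolute integer $c$, set
$$\gamma=Z^{-2c},\qquad h=\gamma^4,\qquad\omega=h^2\gamma^{3/2}.$$
We write $O^*(x)$ for a quantity bounded in absolute value by $Z^{O(1)}x$, where the exponent does not depend on $c$.

The vector $g^*:=G^*+2\gamma L^*$ is affine in $j$. So there is an affine vector field ϱ with antisymmetric linear part, of size $O^*(1)$ on $H$, whose horizontal component on row $j$ is $-g_j^*/2$. Antisymmetry gives $\langle e,\Delta\varrho\rangle=0$ along every edge $e$.

Let $V^-$ and $V^+$ be the $120^\circ$ wedges that contain $H$ and are bounded by its two left sides and its two right sides, respectively. Define $K_0$ as the set of points $(X,Y)$, in Cartesian coordinates, that lie in both
$$V^-+(0,hy_L)\qquad\text{and}\qquad(\mathrm{id}+h^2\varrho)V^+$$
and satisfy
$$-h\big(\gamma\tau(X-1)+\gamma^2\big)\le Y\le\tfrac{\sqrt3}2n+h\big(1+\gamma\tau(X+m)+\gamma^2\big). \tag{4}$$
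Since τ is concave, $K_0$ is a convex polygon. It lies within distance $O^*(h)$ of $H$.

### C.1 Constructing a packing

**Lemma C.1.** *For a yes-instance, there are $N$ separated points within $\omega/3$ of $K_0$.*

*Proof.* Take a compatible subdivision with equal loads and put $y=y^\chi$. By Lemma B.4, $g(y)=g^*+O^*(\gamma^2)$. Displace each site by $(h^2x,\ hy+h^2z)$, where $x$ and $z$ are defined as follows.

- On $R^-$, set $x=z=0$.
- On $R^+$, set $(x,z)=\varrho$.
- Elsewhere, continue $x$ from the left by $\Delta x=-(\Delta y)^2/2$. Set $z=D(j-n-1)$, where $D=Z^{O(1)}$ is large compared with $x$ and ϱ.

A horizontal edge has squared length $1+h^2(2\Delta x+(\Delta y)^2)+O^*(h^3)$. The coefficient of $h^2$ vanishes except on the edge entering $R^+$, where it equals $g_j(y)-g_j^*$. So all horizontal edges have length at least $1-O^*(h^2\gamma^2)$.

An upward edge has $\Delta y\ge0$ and squared length at least
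$$1+\sqrt3\,h\Delta y+h^2(\pm\Delta x+\sqrt3\,\Delta z).$$
Inside a rhombus the last bracket vanishes. If the edge starts outside the rhombi, the bracket is positive by the choice of $D$. An upward edge leaving a rhombus ends at a site with $i=0$ or $i=Q+j$. There $\chi=1$, so $\Delta y\ge\frac12$. In all cases the length is at least one. Nonadjacent sites remain at distance at least $\sqrt3-O^*(h)$.

The sites on the end walls move with their wedges. The top and bottom rows satisfy (4), because the slack $h\gamma^2$ exceeds the $O^*(h^2)$ corrections. Hence all points lie in $K_0$. A dilation by $1+O^*(h^2\gamma^2)$ makes them separated and moves them by less than $\omega/3$. □

### C.2 Decoding a packing

**Lemma C.2.** *For a no-instance, there are no $N$ separated points within ω of $K_0$.*

*Proof.* Suppose such points exist. Lemma B.1 labels them by Λ, with displacements $w=(\xi,\zeta)$ satisfying $U:=\max\|w\|=O^*(\gamma)$. Along a lattice edge with unit vector $e$, separation gives
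$$\langle e,\Delta w\rangle\ge-\tfrac12\|\Delta w\|^2. \tag{5}$$

**End walls.** Put $w^-=w-(0,hy_L)$. The two left walls give
$$\langle e_1-e_2,\,w^-(\sigma_{a0})\rangle\ge-2\omega,\qquad\langle e_1+e_3,\,w^-(\sigma_{0b})\rangle\ge-2\omega. \tag{6}$$
Add to these the inequalities (5) along two straight paths: from $\sigma_{a0}$ to $\sigma_{ab}$ in direction $-e_2$, and from $\sigma_{0b}$ to $\sigma_{ab}$ in direction $e_3$. Since $e_3-e_2=e_1$, we obtain
$$\xi(\sigma_{a0})+\xi(\sigma_{0b})+\xi(\sigma_{ab})\ge-4\omega-E, \tag{7}$$
where $E$ is the sum of $\|\Delta w\|^2$ over the edges inside both rhombi.

The mirror argument applies to $w^+=w-h^2\varrho$, whose horizontal component is $\xi^+=\xi+h^2g^*_j/2$. The normals of the right walls have turned by $O^*(h^2)$, so
$$\xi^+(\sigma'_{a0})+\xi^+(\sigma'_{0b})+\xi^+(\sigma'_{ab})\le4\omega+E+O^*(h^2U+h^4). \tag{8}$$

**Size of the displacements.** Let $\theta=U^2+h^2$. By (5), ξ is nondecreasing along each row, up to $O^*(\theta)$. The ends of the rows are the pairs $\sigma_{a0},\sigma'_{a0}$ and $\sigma_{0b},\sigma'_{0b}$. Comparing (7) with (8) therefore shows that ξ is constant on each row up to $O^*(\theta)$, and that the left side of (7) is $O^*(\theta)$.

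Taking first $a=b=0$, and then $a=0$ or $b=0$, gives $\xi=O^*(\theta)$ everywhere.

By (5) again, ζ is nondecreasing along upward edges, up to $O^*(\theta)$. Every site lies on an upward path from row 0 to row $n$, so (4) gives $\zeta=O^*(h+\theta)$. Thus $U=O^*(h+U^2)$. Since $U=O^*(\gamma)$, it follows that $U=O^*(h)$ and $\xi=O^*(h^2)$.

Now (6) gives $\zeta(\sigma_{a0})\le hy_L+O^*(h^2)$ and $\zeta(\sigma_{0b})\ge hy_L-O^*(h^2)$. The site $\sigma_{ab}$ lies on an upward path from $\sigma_{0b}$ to $\sigma_{a0}$. Hence $\zeta=hy_L+O^*(h^2)$ on $R^-$. In the same way, $\zeta=O^*(h^2)$ on $R^+$. In particular, $E=O^*(h^4)$.

**Row inequalities.** Put $y=\zeta/h$. Summing (5) along row $j$, from $\sigma\in R^-$ to $\sigma'\in R^+$, gives
$$\xi^+(\sigma')-\xi(\sigma)\ge-\tfrac{h^2}2\big(g_j(y)-g^*_j\big)-O^*(h^4).$$
Together with (7) and (8), this yields
$$\Theta_{ab}\big(g(y)-g^*\big)\ge-O^*(\gamma^{3/2})\qquad\text{for all }a,b. \tag{9}$$

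**Rounding.** At each site, take the minimum of $y$ over the sites reachable by upward paths, including the site itself. Subtract a suitable $O^*(\gamma)$ and clip to $[0,1]$. The resulting function $y'$ is nondecreasing along upward edges, vanishes on both rhombi, and is within $O^*(\gamma)$ of $y$.

For $0\le t<1$, the indicator of $\{y'>t\}$ is a pattern. Integrating Lemma B.3 over $t$ gives
$$\sum_{\rm horizontal}\big(|\Delta y'|-|\Delta y'|^2\big)\le W(G^*)-W(g(y'))\le O^*(\gamma),$$
where the last step uses (9) and Lemma B.2. So every horizontal $|\Delta y'|$ is within $O^*(\gamma)$ of 0 or 1. Each row starts at zero, and hence $y$ is within $O^*(\gamma)$ of a pattern χ.

By (9), the integers $\Theta_{ab}(g(\chi)-G^*)$ are at least $-O^*(\gamma)$, so they are nonnegative. Lemmas B.2 and B.3 now give $g(\chi)=G^*$. Thus χ comes from a subdivision.

**Loads.** From any site, moving down along $e_3$ reaches row 0 or $R^-$. This shows that $y\ge\underline y-O^*(\gamma^2)$. From a site with $\chi=1$, moving up along $e_2$ reaches row $n$. This shows that $y\le\overline y+O^*(\gamma^2)$ at such sites.

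Edges on which χ is constant contribute $O^*(\gamma^2)$ to $g_j(y)$. Consequently
$$g_j(y)\le G^*_j+2\gamma L_j+O^*(\gamma^2).$$
By (9), $\Theta_{ab}(L-L^*)\ge-O^*(\gamma^{1/2})$. Lemma B.4 gives $W(L-L^*)\le0$, so Lemma B.2 yields $\|L-L^*\|_\infty=O^*(\gamma^{1/2})$.

For large $c$, Lemma B.4 now shows that the subdivision is compatible and that its loads differ by less than one. This contradicts Lemma A.1. □

*Proof of Theorem 3.1.* Let $K$ be the convex hull of the points of $(\omega/10)\mathbb Z^2$ within $\omega/2$ of $K_0$. There are polynomially many such points, and $K_0$ is defined over $\mathbb Q(\sqrt3)$. So $K$ is computable in polynomial time. It lies between the $\omega/3$- and $\omega/2$-neighborhoods of $K_0$. Apply Lemmas C.1 and C.2 with $p=N$ and $\eta=\omega/2$. □

## D PROOF OF THEOREM 3.2

**Lower bounds.** Take an instance of Theorem 3.1, translated so that $0\in K$. Let the integer $D\ge1$ bound its diameter, and set
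$$\varepsilon=\frac1{8pD},\qquad\theta=\frac{\varepsilon\eta}{4dD},\qquad f(x)=\operatorname{dist}_{\ell_\infty}\big(x,\ \varepsilon K\times\{0\}^{d-2}\big).$$
Then $f\in\mathcal F$, and linear programming evaluates it exactly. In the yes case $v_\varepsilon=0$, so expected total loss equals regret.

Suppose $p$ consecutive actions all have loss at most θ. They yield $p$ points of $K$ at pairwise distances at least $1-2\sqrt d\,\theta/\varepsilon$. Dilating about the origin makes these points separated and moves them by at most $4\sqrt d\,\theta D/\varepsilon\le\eta$. So in the no case, every admissible trajectory with $T\ge p$ has total loss greater than $\theta T/(2p)$.

Simulate the policy, and accept if its total loss is at most $\theta T/(2p)$. This test never accepts a no-instance. If the regret is at most $\theta T/(4p)$, it accepts a yes-instance with probability at least $\frac12$, by Markov's inequality. A guarantee $\mathrm{poly}(p,1/\varepsilon)T^{1-c}$ meets this requirement at a polynomial horizon. This proves part 1.

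For part 2, reduce 3-SAT on ν variables to an instance with $4p/\theta\le\nu^{C_1}$. Take $T=2^{\lceil\sqrt\nu\rceil}$ and $C=2C_1+1$. If the conclusion failed for some efficient policy, the test would decide 3-SAT in time $2^{O(\sqrt\nu)}$ for all large ν. This contradicts rETH.

**Upper bound.** Constants here depend on $d$, and we may assume that $T$ is large. Put $\beta=1/\lceil(\log T)^{1/3}\rceil$. Sample each point of a rational β-net $O(\beta^{-2}\log T)$ times, using Lemma 2.1 before each sample. This takes $p(\log T)^{O(1)}$ rounds. With probability $1-1/T$, the nearest-neighbor estimate $\hat f$ is uniformly within $O(\beta)$ of $f$.

It remains to find an ε-packing of average loss $v_\varepsilon+O(\beta)$, transfer to it, and cycle it.

If $p^{1/d}\varepsilon\le\beta$, a cubic grid of $p$ points with spacing ε has diameter $O(\beta)$. Place it inside $\mathcal X$, within $O(\beta)$ of the best net point.

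Otherwise, $p\varepsilon\le1/8$ and $d\ge2$ give $p\le\beta^{-2}$ and $\varepsilon\ge\beta^2$. By Proposition 2.1 of Li et al., some optimal packing lies within $2p\varepsilon\le\frac14$ of a minimizer $z$ of $f$. Apply the map $x\mapsto x+\beta(x-2z)$, which multiplies distances by $1+\beta$. If $\|x\|\ge\frac78$, then
$$\langle x,x-2z\rangle=\|x-z\|^2-\|z\|^2\le-\tfrac14.$$
So all images lie at depth $\Omega(\beta)$ in $\mathcal X$. Rounding to a grid whose spacing is a small constant times $\beta^3$ therefore preserves feasibility, and the total change in average loss is $O(\beta)$.

Minimize the average of $\hat f$ over all ε-packings in this grid. This takes time $\beta^{-O(p)}=T^{o(1)}$, up to polynomial factors. □

## E PROOFS FOR THE RELAXED BENCHMARK

### E.1 Proof of Theorem 4.1

Accepted centers are at least $4\varepsilon$ apart, so every candidate is a $2\varepsilon$-packing. Admissibility follows from Section 4.1 and Lemma 2.1.

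If $T\le\Gamma$, then $R_T^\alpha\le T\le\sqrt{\Gamma T}$. Assume $T>\Gamma$. Every phase that starts has $\delta^{-2}\le4T/\Gamma$, so every run has length at most $T$. For the analysis, complete the last phase. There are $O(T)$ runs, so (1) and the noise bound hold for all of them with probability $1-O(1/T)$. We work on this event.

**Scores.** Let $\Delta_c$ be the minimum of $f-f^\star$ on cell $c$. A run of accuracy $\rho\ge\delta$ on this cell satisfies
$$|\bar Y-\bar Y_0-\Delta_c|\le4\rho,\qquad f(x_c)-f^\star\le\Delta_c+\rho.$$
Early stopping implies $\Delta_c\ge8\rho$. Hence
$$f(x_c)-f^\star\le U_c\le3\Delta_c+9\delta. \tag{10}$$
A run of accuracy ρ starts only if $\Delta_c\le32\rho$. Thus one evaluation uses $O(\mathcal A^2/\delta^2)$ queries, with total excess $\sum(f(q)-f^\star)=O(\mathcal A^2/\delta)$. A phase has $O(Jp57^k)$ evaluations, so they fit in $\Gamma/\delta^2$ rounds.

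**A good projection.** Contract an optimal $\alpha\varepsilon$-packing toward a minimizer of $f$ by the factor $\frac13$. Call the resulting points $y_1,\dots,y_p$, in order of increasing loss. Their pairwise distances are at least $\alpha\varepsilon/3$. By convexity, their average excess loss is at most $(v_{\alpha\varepsilon}-f^\star)/3$.

Call Π *good* if the points $\Pi y_i$ are at least $9\varepsilon$ apart. If $k=d$, every projection is good. If $k<d$, Dasgupta & Gupta (2003, Lemma 2.2) give, for each unit vector $u$,
$$\Pr\big(\|\Pi u\|^2\le k/(16d)\big)\le(e/16)^{k/2}\le2^{-k}.$$
A union bound and the choice of $k$ show that Π is good with probability at least $\frac12$. So, with probability $1-O(1/T)$, every phase draws a good projection.

**Search.** Fix a good projection and $j\le p$. Put $t_j=3(f(y_j)-f^\star)+12\delta$. For $i\le j$, round the projection of the segment $[z,y_i]$ to the lattice. This gives a chain of adjacent cells beginning at the initial cell. By convexity and (10), each of these cells has score at most $t_j$ when evaluated. There are two cases.

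- *The final cells of all $j$ chains are expanded.* Their centers are at least $8\varepsilon$ apart, so each accepted cell excludes at most one of them.
- *Some final cell is never expanded.* Its chain always contains an evaluated, unexpanded cell. Hence $p19^k$ cells are expanded, all with score at most $t_j$. By volume, each accepted cell excludes at most $(4.5\sqrt{2\pi e})^k\le19^k$ cells, including itself.

In both cases the scan accepts at least $j$ cells of score at most $t_j$. So it produces a candidate with average score at most $v_{\alpha\varepsilon}-f^\star+12\delta$. By (10), the selected packing has average loss at most $v_{\alpha\varepsilon}+12\delta$.

**Regret.** The packing used for queries in phase δ therefore has average loss at most $v_{\alpha\varepsilon}+24\delta$. This is trivial in the first phase. By (2), every prefix of the phase has regret $O(\Gamma/\delta)$, including the transfer and any incomplete cycle.

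Summing over phases gives $O(\sqrt{\Gamma T})$, and the failure events contribute $O(1)$. Finally, $57^k\le p^{O(1)}e^{O(d/\alpha^2)}$. This gives both the regret bound and the operation count. □

### E.2 Proof of Theorem 5.1

Fix an admissible policy and put $\lambda=\min\{1,\,1/(4\alpha\varepsilon\sqrt{qT})\}$. For unit vectors $U=(u_1,\dots,u_p)$, define
$$f_0(x)=\lambda\big(\|x\|-\tfrac\varepsilon4\big)_+,\qquad f_U(x)=\lambda\operatorname{dist}\Big(x,\ \operatorname{conv}\big(\tfrac\varepsilon4B_2^d\cup\{\alpha\varepsilon u_1,\dots,\alpha\varepsilon u_p\}\big)\Big).$$
Both belong to $\mathcal F$, and $0\le f_0-f_U\le\lambda\alpha\varepsilon$.

Call $x$ *informative* if $\langle x,u_i\rangle>\|x\|/(4\alpha)$ for some $i$. If $x\ne0$ is not informative, the convex hull has support value $\varepsilon/4$ in direction $x/\|x\|$. Hence $f_U(x)=f_0(x)$. Let $N_U$ count the informative rounds.

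Choose the $u_i$ independently and uniformly. The cap bound $\Pr(\langle u_i,e\rangle>t)\le e^{-dt^2/2}$ for unit $e$ (Ball, 1997) gives $\mathbb E_U\mathbb E_0N_U\le qT$. It also shows that the $u_i$ are separated, except with probability at most $p^2e^{-d/8}\le q^2$.

Fix a separated $U$ with $\mathbb E_0N_U\le2qT$. Then $v_{\alpha\varepsilon}=0$ for $f_U$, and the interaction laws satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_U)\le(\lambda\alpha\varepsilon)^2qT\le\tfrac1{16}.$$
By Markov's and Pinsker's inequalities,
$$\mathbb P_U(N_U\le T/8)\ge1-16q-\tfrac14\ge\tfrac12.$$
On this event, at least $\lfloor T/2\rfloor-T/8\ge T/5$ disjoint pairs of consecutive rounds contain no informative action. The two actions in such a pair are at least ε apart, so their losses sum to at least $\lambda\varepsilon/2$. The regret is therefore at least $\lambda\varepsilon T/20$, which implies the stated bound. □
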